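# Lipschitz Feedback Read at a Random Nearby Point: Near-Optimality from Every Initial State

Claude

*Autonomous unpublished manuscript*

This paper concerns finite-horizon deterministic control problems with Lipschitz data, a compact control set and no state constraints. In some of these problems, every Lipschitz feedback loses a fixed amount from some initial state. We show that the obstruction disappears when the feedback is evaluated at the state plus a Brownian offset of amplitude $\sigma$. Suppose that controls are relaxed, or that the problem is control-affine and convex in the control. Then for all $K,\sigma>0$ there is a feedback, $K$-Lipschitz in the state, whose expected loss is
$$O\Big(\sigma+\frac{1+\log^+(1/(K\sigma))}{K}\Big)$$
uniformly over all initial times and states. As long as this expression is at most one, its order cannot be improved in this class. For nonconvex problems whose control set is connected by paths of bounded length, ordinary feedbacks attain the order $K^{-1/2}$ on compact sets of initial data, with $\sigma$ of the same order. This exponent is also sharp.

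*Key words.* Near-optimal control, Lipschitz feedback, measurement noise, relaxed control, value function.

## 1. Introduction

A feedback is near-optimal if its cost is close to the value function from each initial time and state. Zhou (1996) proved verification theorems for such feedbacks. In his Example 5.2, he used them to replace the discontinuous optimal policy of a production model by one that has a Lipschitz constant of order $1/\varepsilon$ and loses $O(\varepsilon)$.

For general problems this is impossible. If some initial states must go left and others right, a Lipschitz feedback leaves some state in the middle (Example 4.1 below). Obstructions of this kind are classical; see Sontag (1999).

Another part of Zhou's paper suggests a way out. His Theorems 4.1 and 4.2 relate the adjoint function of a near-optimal control to the value function at a point *near* the trajectory, rather than on it. What if a feedback is given the same freedom? Does a Lipschitz near-optimal feedback always exist when it may be read at a nearby point $x(t)+\xi(t)$, the offset $\xi$ being drawn at random without knowledge of the initial state? How small can the offset be?

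We answer these questions with $\xi(t)=\sigma B(1+t)$, where $B$ is a Brownian motion. The system itself remains deterministic. For $0<\sigma\le\varepsilon$ we obtain one relaxed feedback, with Lipschitz constant $O(1/\varepsilon)$, whose expected loss is $O(\varepsilon+\varepsilon\log(\varepsilon/\sigma))$ from every initial time and state. The loss has an exponential tail. Only Lipschitz data are needed, and the constants depend only on the horizon, the dimension, the Lipschitz bounds and the size of the control set.

For control-affine problems that are convex in the control, the feedback can be taken ordinary. Thus Zhou's scaling holds for this whole class when $\sigma=\varepsilon$. Without convexity the right Lipschitz constant is of order $\varepsilon^{-2}$. We prove this on compact sets of initial data, under a connectedness assumption on the control set.

Earlier results give up continuity, uniformity or generality. Near-optimality uniformly over initial states is available with discontinuous feedbacks (Krasovskii and Subbotin 1988, Ancona and Bressan 2007, Bressan and Priuli 2008). Lipschitz optimal feedbacks exist locally under coercivity (Dontchev, Krastanov and Veliov 2019). The closest work is that of Kunisch and Vásquez-Varas (2024), on infinite-horizon control-affine problems with quadratic control cost. Under a Lyapunov hypothesis, the costs of their smooth feedbacks converge uniformly if the value function is $C^1$ or semiconvex. They converge in $L^p$, $p<\infty$, if it is semiconcave or Hölder continuous with exponent above $1/2$. For nondegenerate diffusions, Pradhan and Yüksel (2024) obtain Lipschitz near-optimal policies by a density argument. We know of no earlier bound that links the loss to the Lipschitz constant at every initial state, or under an arbitrary initial distribution, for general Lipschitz problems. Measurement error is usually treated as an adversary (Ledyaev and Sontag 1999), whereas here it is what makes the estimate possible.

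Several of our tools are borrowed. Turning a mixture of open-loop motions into a feedback is a familiar device; see Gyöngy (1986), Ambrosio, Gigli and Savaré (2008, Chapter 8) and, for control systems, Elamvazhuthi (2025). Weighting controls by exponentials of costs is the idea of path integral control (Kappen 2005). We use the fixed-point map of Nash (1951) to make one mixture serve all locations, and the Poisson coupling of Li and El Gamal (2018) to remove relaxation.

The paper is organized as follows. In §2 we state the problem and three standard lemmas. In §3 we construct a feedback that is near-optimal on average over every ball of radius $\varepsilon$. In §4 we pass from balls to points and show that the result is sharp. Nonconvex problems are treated in §5, and §6 contains concluding remarks.

## 2. Preliminaries

Given $(s,y)\in[0,T]\times\mathbb R^d$, the problem is to minimize
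$$J(s,y;u(\cdot))=\int_s^T L(t,x(t),u(t))\,dt+h(x(T)),\qquad \dot x=f(t,x,u),\quad x(s)=y, \tag{2.1}$$
over measurable controls with values in $\Gamma$. Here $\Gamma$ is a compact subset of a normed space, for instance of a Euclidean space. The infimum is denoted by $V(s,y)$.

**Definition 2.1.** An *ordinary feedback* is a Borel map $u:[0,T]\times\mathbb R^d\to\Gamma$. It is *$K$-Lipschitz* if $|u(t,z)-u(t,z')|\le K|z-z'|$ for all $t,z,z'$. A *relaxed feedback* is a Borel map $\mu$ from $[0,T]\times\mathbb R^d$ to the probability measures on $\Gamma$, with their weak topology. It is *$K$-Lipschitz* if
$$\sup_{|\varphi|\le1}\Big|\int\varphi\,d\mu(t,z)-\int\varphi\,d\mu(t,z')\Big|\le K|z-z'|.$$

For a feedback $\mu$ of either kind, an ordinary one being read as a Dirac measure, put
$$F^\mu(t,x,z)=(f^\mu,L^\mu)(t,x,z)=\int_\Gamma (f,L)(t,x,u)\,\mu(t,z)(du).$$

**Definition 2.2.** Let $\mu$ be a Lipschitz feedback, and let $\xi:[0,T]\to\mathbb R^d$ be continuous. The trajectory of $\mu$ with *offset* $\xi$ solves
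$$\dot x(t)=f^\mu(t,x(t),x(t)+\xi(t)),\qquad x(s)=y. \tag{2.2}$$
Its *loss* is
$$R(s,y;\mu,\xi)=\int_s^T L^\mu(t,x(t),x(t)+\xi(t))\,dt+h(x(T))-V(s,y).$$

For fixed $\xi$, the map $(t,x)\mapsto\mu(t,x+\xi(t))$ is itself a feedback with the same Lipschitz constant.

*Notation.* We write $B$ and $W$ for standard Brownian motions in $\mathbb R^d$, and
$$\xi^\sigma(t)=\sigma B(1+t).$$
The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act on the state variable. The positive constants $c,C_1,C_2,\dots$ depend only on $T$, $d$ and the constant $C$ below. Constants denoted by $C'$ may depend on all the data.

*Assumptions.* We always assume (A1), and we use (A2) only where stated.

**(A1)** The functions $f,L,h$ are continuous, $\operatorname{diam}\Gamma\le C$, and for $\rho=f,L$,
$$|\rho(t,x,u)-\rho(t,x',u')|\le C(|x-x'|+|u-u'|),\qquad |h(x)-h(x')|\le C|x-x'|.$$

**(A2)** $\Gamma$ is convex, $f$ is affine in $u$, and $L$ is convex in $u$.

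Assumption (A1) is weaker than (A1)–(A3) of Zhou (1996). His production model satisfies both of our assumptions.

**Remark 2.1.** By Gronwall's inequality, $J(s,\cdot\,;u(\cdot))$ and $V(s,\cdot)$ are Lipschitz with constant
$$\Lambda=C(1+T)e^{CT}.$$
The function $V$ is locally Lipschitz in $(s,y)$, and it equals the infimum over piecewise constant controls. If $\mu$ is $K$-Lipschitz, then $F^\mu$ is Lipschitz in $(x,z)$ with constant $O(1+K)$, so (2.2) has a unique solution. Also $|F^\mu(t,x,z)|\le C'(1+|x|)$ with $C'$ independent of $\mu$. The relaxation theorem (Warga 1972) gives $R\ge0$.

**Remark 2.2.** Under (A2), the barycenter of a $K$-Lipschitz relaxed feedback is a $CK$-Lipschitz ordinary feedback. For every offset it has the same trajectories and no larger loss.

Let $F_n=(f_n,L_n)$, $1\le n\le\infty$, be Borel functions of $(t,x,z)$. We write $F_n\rightharpoonup F_\infty$ if they are Lipschitz in $(x,z)$ with a common constant, are uniformly bounded at $x=z=0$, and satisfy
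$$\int_0^tF_n(r,x,z)\,dr\to\int_0^tF_\infty(r,x,z)\,dr\quad\text{for all }(t,x,z). \tag{2.3}$$
By equicontinuity, (2.3) is then uniform on bounded sets.

**Lemma 2.1.** *Let $F_n\rightharpoonup F_\infty$, let $\xi$ and $\omega$ be continuous paths, and let*
$$X_n(t)=y+\int_s^tf_n(r,X_n,X_n+\xi)\,dr+\omega(t)-\omega(s).$$
*Then the costs $\int_s^TL_n(r,X_n,X_n+\xi)\,dr+h(X_n(T))$ converge to the cost for $n=\infty$, uniformly for $(s,y)$ in compact sets.*

*Proof.* For $(s,y)$ in a compact set, the paths $(X_\infty,X_\infty+\xi)$ are bounded and equicontinuous. Approximating them by step functions on a common partition and using (2.3), we find that
$$\int_s^t(F_n-F_\infty)(r,X_\infty,X_\infty+\xi)\,dr\to0$$
uniformly. Gronwall's inequality gives the result. □

**Lemma 2.2.** *Every sequence of $K$-Lipschitz relaxed feedbacks $\mu_n$ has a subsequence along which $F^{\mu_n}\rightharpoonup F^\mu$ for some $K$-Lipschitz relaxed feedback $\mu$.*

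*Proof.* Relaxed open-loop controls are sequentially compact for convergence against bounded functions that are measurable in $t$ and continuous in $u$ (Warga 1972). Pass to a subsequence along which $\mu_n(\cdot,z)$ converges to some $\mu(\cdot,z)$ for every rational $z$.

Test with $1_A(t)\varphi(u)$, where $A$ is measurable and $\varphi$ lies in a countable dense subset of the unit ball of $C(\Gamma)$. This shows that, for $t$ outside a Borel null set, $\mu(t,\cdot)$ is $K$-Lipschitz on the rational points. Extend it by continuity, and set it equal to a fixed measure at the exceptional times. The common Lipschitz bound extends (2.3) to all $z$. □

**Lemma 2.3.** *Let $b(t,x)$ be Borel and uniformly Lipschitz in $x$, with $b(\cdot,0)$ bounded. Let $\omega$ be continuous, and let $Z(t;z)=z+\int_r^tb(\tau,Z)\,d\tau+\omega(t)-\omega(r)$. For every Borel $\varphi\ge0$ and every bounded Borel version of $\operatorname{div}b$,*
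$$\int\varphi(x)\,dx=\int\varphi(Z(t;z))\exp\Big(\int_r^t\operatorname{div}b(\tau,Z(\tau;z))\,d\tau\Big)dz.$$

*Proof.* After subtracting $\omega(t)-\omega(r)$ from $Z$, this is Liouville's formula for the flow of a Lipschitz vector field; see Ambrosio and Crippa (2014, §2). The version does not matter, because the flow is bi-Lipschitz. □

## 3. Mixtures of open-loop controls

Throughout this section, fix $\varepsilon>0$ and $\sigma\in[0,\varepsilon]$. For a Lipschitz relaxed feedback $\mu$, put $(b,\ell)(t,z)=F^\mu(t,z,z)$. Consider the auxiliary process and cost
$$Z(t)=z+\int_s^tb(r,Z(r))\,dr+\sigma(W(t)-W(s)),\qquad S(s,z)=\int_s^T\ell(t,Z(t))\,dt+h(Z(T)). \tag{3.1}$$
Define
$$\Psi(s,z)=E\exp\frac{S(s,z)-V(s,z)}{2\varepsilon},$$
and let $I(s,a;\mu)$ be the average of $\Psi(s,\cdot)$ over the ball $|z-a|\le\varepsilon$.

Uniformly in $\mu$, we have $|S(s,z)|\le C'(1+|z|+\sigma\max|W|)$. By dominated convergence, $I$ is continuous in $(s,a)$. Together with Lemma 2.1, dominated convergence also gives
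$$F^{\mu_n}\rightharpoonup F^\mu\quad\Longrightarrow\quad I(s,a;\mu_n)\to I(s,a;\mu). \tag{3.2}$$

Our aim is to bound $I$ at all $(s,a)$ with one feedback. We begin with finitely many points $(s_i,a_i)\in[0,T)\times\mathbb R^d$, $1\le i\le N$, where $s_1=0$.

Choose piecewise constant controls $u_i$ with $J(s_i,a_i;u_i)\le V(s_i,a_i)+\varepsilon$. Put $(f_i,L_i)(t,x)=(f,L)(t,x,u_i(t))$, and let $X_i(\cdot\,;t,x)$ be the trajectory of $f_i$ through $(t,x)$. For $t\ge s_i$, define
$$g_i(t,x)=\int_{s_i}^tL_i(r,X_i(r;t,x))\,dr-V(s_i,a_i)-(\Lambda+1)\,|X_i(s_i;t,x)-a_i|.$$
This function is locally Lipschitz in $(t,x)$. It is Lipschitz in $x$ with constant $C_1=(CT+\Lambda+1)e^{CT}$, and
$$\partial_tg_i+f_i\cdot\nabla g_i=L_i\quad\text{a.e.}$$

Fix a smooth probability density $\kappa$ supported in the unit ball, and put $\kappa_\varepsilon=\varepsilon^{-d}\kappa(\cdot/\varepsilon)$. Let $\bar g_i=g_i*\kappa_\varepsilon$, the convolution being in $x$. Then
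$$\partial_t\bar g_i=(L_i-f_i\cdot\nabla g_i)*\kappa_\varepsilon.$$
This is continuous between the switching times of $u_i$, because $\nabla g_i(t,\cdot)$ is weak-star continuous in $t$. Hence $\bar g_i$ is $C^{1,2}$ between those times. Since $f_i$ and $L_i$ change by at most $C\varepsilon$ over a distance $\varepsilon$,
$$|\bar g_i-g_i|\le C_1\varepsilon,\qquad|\nabla\bar g_i|\le C_1,\qquad|\Delta\bar g_i|\le \frac{C_2}\varepsilon,\qquad|\partial_t\bar g_i+f_i\cdot\nabla\bar g_i-L_i|\le C_2\varepsilon. \tag{3.3}$$

Put $m_i=\varepsilon^{-d}\exp(\bar g_i/\varepsilon)$ for $t\ge s_i$, and $m_i=0$ for $t<s_i$. For a probability vector $p$ with positive entries, define
$$m=\sum_ip_im_i,\qquad w_i=\frac{p_im_i}{m},\qquad\mu_p(t,x)=\sum_iw_i(t,x)\,\delta_{u_i(t)}. \tag{3.4}$$
At time $t$, sums run over the indices with $s_i\le t$. We have
$$\nabla\log m=\frac1\varepsilon\sum_iw_i\nabla\bar g_i,\qquad\nabla\log w_i=\frac{\nabla\bar g_i}\varepsilon-\nabla\log m,\qquad|\nabla\log w_i|\le\frac{2C_1}\varepsilon. \tag{3.5}$$
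Thus $\sum_i|\nabla w_i|\le2C_1/\varepsilon$, and $\mu_p$ is $(2C_1/\varepsilon)$-Lipschitz for all $N$ and $p$.

The next lemma rests on the fact that this feedback can lose much only where its flow expands volume exponentially.

**Lemma 3.1.** *There is a constant $C_4$ such that $\sum_ip_i\,I(s_i,a_i;\mu_p)\le C_4$.*

*Proof.* Here $b=\sum w_if_i$ and $\ell=\sum w_iL_i$. Choose Borel versions of $\operatorname{div}f_i$ bounded by $dC$. Then $\sum(w_i\operatorname{div}f_i+\nabla w_i\cdot f_i)$ is a version of $\operatorname{div}b$. It is bounded, since $\sum\nabla w_i=0$ and the differences $f_i-f_1$ are bounded. By (3.5),
$$\partial_t\log m+b\cdot\nabla\log m+\operatorname{div}b=\sum_iw_i\Big(\frac{\partial_t\bar g_i+f_i\cdot\nabla\bar g_i}{\varepsilon}+\operatorname{div}f_i\Big).$$
Moreover,
$$\Delta\log m=\frac1\varepsilon\sum_iw_i\Delta\bar g_i+\sum_iw_i|\nabla\log w_i|^2\ge-\frac{C_2}{\varepsilon^2}.$$
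Since $\sigma\le\varepsilon$, we obtain from (3.3), except at finitely many times,
$$\Big(\partial_t+b\cdot\nabla+\frac{\sigma^2}2\Delta\Big)\log m+\operatorname{div}b\ge\frac\ell\varepsilon-C_3. \tag{3.6}$$

For $Z$ started at $(r,z)$, put
$$M(r,t)=\sigma\int_r^t\nabla\log m(\tau,Z(\tau))\cdot dW(\tau),\qquad\Phi(r,z)=E\exp\Big(\frac{S(r,z)}\varepsilon+M(r,T)\Big).$$
Note that $|\sigma\nabla\log m|\le C_1$ and $\Phi(T,\cdot)=e^{h/\varepsilon}$. By the Markov property,
$$\Phi(r,z)=E\Big[\exp\Big(\frac1\varepsilon\int_r^t\ell\,d\tau+M(r,t)\Big)\Phi(t,Z(t))\Big]. \tag{3.7}$$

Suppose that no $s_i$ lies in $(r,t)$. Itô's formula and (3.6) give
$$m(r,z)\exp\Big(\frac1\varepsilon\int_r^t\ell\,d\tau+M(r,t)\Big)\le e^{C_3(t-r)}\,m(t-,Z(t))\exp\Big(\int_r^t\operatorname{div}b\,d\tau\Big).$$
Multiply by $\Phi(t,Z(t))$, take expectations, and integrate in $z$. Using (3.7), Tonelli's theorem, and Lemma 2.3 for each path of $W$, we get
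$$\int m(r,z)\Phi(r,z)\,dz\le e^{C_3(t-r)}\int m(t-,x)\Phi(t,x)\,dx.$$
At time $s_i$ the function $m$ gains the term $p_im_i(s_i,\cdot)$. Applying the last inequality on the successive intervals determined by the $s_i$ therefore yields
$$\sum_ip_i\int m_i(s_i,z)\Phi(s_i,z)\,dz\le e^{C_3T}\sum_ip_i\int m_i(T,x)e^{h(x)/\varepsilon}\,dx. \tag{3.8}$$

To bound the right side, put $z=X_i(s_i;T,x)$. Then
$$\begin{aligned}g_i(T,x)+h(x)&=J(s_i,z;u_i)-V(s_i,a_i)-(\Lambda+1)|z-a_i|\\&\le\varepsilon-|z-a_i|\le\varepsilon-e^{-CT}|x-X_i(T;s_i,a_i)|.\end{aligned}$$
So each integral on the right of (3.8) is at most $e^{C_1+1}\int\exp(-e^{-CT}|x|)\,dx$.

On the left side, for $|z-a_i|\le\varepsilon$ we have
$$m_i(s_i,z)\ge\varepsilon^{-d}e^{-(C_1+2\Lambda+1)}e^{-V(s_i,z)/\varepsilon}.$$
Finally, the inequalities $2e^{X/2}\le e^{X+M}+e^{-M}$ and $Ee^{-M(s_i,T)}\le e^{C_1^2T/2}$ give
$$2\Psi(s_i,z)\le e^{-V(s_i,z)/\varepsilon}\Phi(s_i,z)+e^{C_1^2T/2}.$$
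Combining these estimates with (3.8) proves the lemma. □

Lemma 3.1 says little about a point of small weight. We remove this defect by choosing the weights at an equilibrium.

**Theorem 3.1.** *For $\varepsilon>0$ and $0\le\sigma\le\varepsilon$, there is a $(2C_1/\varepsilon)$-Lipschitz relaxed feedback $\mu$ such that*
$$I(s,a;\mu)\le2C_4\quad\text{for all }(s,a)\in[0,T]\times\mathbb R^d. \tag{3.9}$$
*Moreover, $F^{\mu_n}\rightharpoonup F^\mu$ for a sequence of feedbacks $\mu_n$ of the form (3.4).*

*Proof.* Take a dense sequence $(s_i,a_i)$ in $[0,T)\times\mathbb R^d$ with $s_1=0$, and consider its first $N$ points. For $q$ in the closed probability simplex of $\mathbb R^N$, put
$$p_i(q)=\frac12\Big(q_i+\frac1N\Big),\qquad I_i(q)=I(s_i,a_i;\mu_{p(q)}),\qquad\phi_i(q)=(I_i(q)-2C_4)^+.$$
These functions are continuous by (3.2). Since $q_i\le2p_i(q)$, Lemma 3.1 gives
$$\sum_iq_iI_i(q)\le2C_4. \tag{3.10}$$

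By Brouwer's theorem, the map $q\mapsto(q+\phi(q))/(1+\sum_j\phi_j(q))$ has a fixed point. At that point $\phi_i=q_i\sum_j\phi_j$. If $\sum_j\phi_j>0$, then $I_i>2C_4$ whenever $q_i>0$, contrary to (3.10). Hence $I_i\le2C_4$ for all $i\le N$.

Let $N\to\infty$ and apply Lemma 2.2. By (3.2), the limit satisfies (3.9) at every $(s_i,a_i)$. Continuity in $(s,a)$ completes the proof. □

**Remark 3.1.** For $\sigma=0$ there is no randomness, and $\Psi(s,z)=\exp(R(s,z;\mu,0)/2\varepsilon)$. So one Lipschitz feedback has the following property at every initial time and in every ball of radius $\varepsilon$: the initial states with loss above $\lambda\varepsilon$ occupy at most a fraction $2C_4e^{-\lambda/2}$ of the ball.

## 4. Near-optimality from every initial state

We return to the deterministic system (2.2). The point $x(t)+\xi^\sigma(t)$, at which the feedback is read, starts with a Gaussian distribution. It solves the equation in (3.1) up to a drift error of size $\sigma$. A change of measure removes that error at a cost independent of $\sigma$ and of the Lipschitz constant of the feedback.

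**Theorem 4.1.** *Let $0<\sigma\le\varepsilon$, and let $\mu$ be the $(2C_1/\varepsilon)$-Lipschitz relaxed feedback of Theorem 3.1. Then for every $(s,y)\in[0,T]\times\mathbb R^d$,*
$$E\exp\Big\{c\Big(\frac{R(s,y;\mu,\xi^\sigma)}\varepsilon-2d\log\frac\varepsilon\sigma\Big)\Big\}\le C_5. \tag{4.1}$$
*In particular, $E\,R(s,y;\mu,\xi^\sigma)\le\varepsilon\,(2d\log(\varepsilon/\sigma)+C_6)$.*

*Proof.* Put $W(t)=B(1+t)-B(1)$ and $B^*=\max_{[0,1+T]}|B|$. Let $\mathcal F_t$ be generated by $B$ up to time $1+t$. Let $x$ solve (2.2) with offset $\xi^\sigma$, and put $Z=x+\xi^\sigma$. Then
$$dZ=b(t,Z)\,dt+\sigma(dW+\theta\,dt),\qquad Z(s)=y+\sigma B(1+s),$$
where
$$\theta(t)=\frac{f^\mu(t,x(t),Z(t))-f^\mu(t,Z(t),Z(t))}\sigma.$$
Both terms use the same measure $\mu(t,Z(t))$. Hence $|\theta(t)|\le C|B(1+t)|$.

Define
$$D=\exp\Big(-\int_s^T\theta\cdot dW-\frac12\int_s^T|\theta|^2dt\Big).$$
Since $E\exp(\alpha B^{*2})<\infty$ for small $\alpha>0$, Novikov's condition holds on all sufficiently short intervals. Therefore $E[D\mid\mathcal F_s]=1$ (Karatzas and Shreve 1991, §3.5).

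Under the probability with density $D$, Girsanov's theorem shows that $W(t)-W(s)+\int_s^t\theta\,dr$ is a Brownian motion independent of $\mathcal F_s$. The law of $Z(s)$ is unchanged; let $\pi$ be its Gaussian density. Put
$$S=\int_s^T\ell(t,Z)\,dt+h(Z(T)),\qquad Y=\Big(\frac\sigma\varepsilon\Big)^dD\exp\frac{S-V(s,Z(s))}{2\varepsilon}.$$
Then $EY=(\sigma/\varepsilon)^d\int\pi(z)\Psi(s,z)\,dz$.

Write this integral as the integral over $a$ of the average of $\pi\Psi$ on the ball $|z-a|\le\varepsilon$. By (3.9) and $\sigma\le\varepsilon$,
$$EY\le2C_4\Big(\frac\sigma\varepsilon\Big)^d\int\sup_{|z-a|\le\varepsilon}\pi(z)\,da\le2C_4\int\exp\Big(-\frac{((|a|-1)^+)^2}{2(1+T)}\Big)da. \tag{4.2}$$

Since $|x-Z|\le\sigma B^*$, we have $R\le S-V(s,Z(s))+2\Lambda\sigma B^*$. Consequently,
$$\frac R\varepsilon-2d\log\frac\varepsilon\sigma\le2\big(\log Y-\log D+\Lambda B^*\big). \tag{4.3}$$
For $\eta\in(0,1]$, the Cauchy–Schwarz inequality and the supermartingale property of stochastic exponentials give
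$$ED^{-\eta}\le\Big(E\exp\Big\{(2\eta^2+\eta)\int_s^T|\theta|^2dt\Big\}\Big)^{1/2}\le\big(E\exp\{3\eta C^2TB^{*2}\}\big)^{1/2}.$$
Fix $\eta$, depending only on $C,T,d$, so that the right side is finite. By (4.2), $EY^\eta$ is also bounded by a constant, and so is $Ee^{\eta\Lambda B^*}$. Hölder's inequality and (4.3) now give (4.1) with $c=\eta/6$. The last assertion follows from Jensen's inequality. □

For $K,\sigma>0$, put
$$r(K,\sigma)=\sigma+\frac1K\Big(1+\log^+\frac1{K\sigma}\Big).$$

**Theorem 4.2.** *For all $K,\sigma>0$ there is a $K$-Lipschitz relaxed feedback $\mu$ such that*
$$\sup_{(s,y)\in[0,T]\times\mathbb R^d}E\,R(s,y;\mu,\xi^\sigma)\le C_7\,r(K,\sigma).$$
*Under (A2), the feedback can be taken ordinary.*

*Proof.* Apply Theorem 4.1 with $\varepsilon=\max\{\sigma,\,2(1+C)C_1/K\}$, and use Remark 2.2. □

Freezing the offset gives two statements about deterministic feedbacks. In the first, the initial distribution may be singular. It may, for instance, be carried by the set where $V$ is not differentiable.

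**Theorem 4.3.** *Let $0<\varepsilon\le1$.*

(i) *For every probability measure $\nu$ on $[0,T]\times\mathbb R^d$, there is a $(2C_1/\varepsilon)$-Lipschitz relaxed feedback $\mu$ such that*
$$\nu\{(s,y):R(s,y;\mu,0)>\lambda\varepsilon\}\le C_5e^{-c\lambda}\quad\text{for all }\lambda>0.$$

(ii) *For every compact $Q\subset[0,T]\times\mathbb R^d$, there is a list of at most $C_Q/\varepsilon$ such Lipschitz feedbacks, one of which loses at most $C_8\varepsilon$ from any given point of $Q$. Here $C_Q$ depends only on $Q$ and the data.*

*Proof.* Take $\sigma=\varepsilon$ in Theorem 4.1. For (i), integrate (4.1) against $\nu$. By Fubini's theorem, some path $\xi$ satisfies $\int e^{cR(s,y;\mu,\xi)/\varepsilon}d\nu\le C_5$. The feedback $\mu(t,x+\xi(t))$ has the required property.

For (ii), Gronwall's inequality shows that $R(\cdot,\cdot\,;\mu,\xi)$ is Lipschitz on $Q$ with constant $e^{O(1/\varepsilon)}$, uniformly in $\xi$. So $Q$ has a net of $e^{O(1/\varepsilon)}$ points such that passing to the nearest net point changes each of these functions by at most $\varepsilon$. By (4.1), we can choose $C_8$ so that $P\{R>(C_8-1)\varepsilon\}\le1/2$ at every point.

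Draw $n$ independent offsets. The probability that all of them fail at some net point is at most $e^{O(1/\varepsilon)}2^{-n}$. This is less than one for some $n=O(1/\varepsilon)$. □

We now show that each term of $r(K,\sigma)$ is needed. In both examples $d=T=1$ and $\Gamma=[-1,1]$, and the data are smooth and affine in $u$. Passing to the barycenter changes no cost and does not increase the Lipschitz constant. It thus suffices to consider an ordinary $K$-Lipschitz feedback $u$.

**Example 4.1.** Let $f=u$, $L=0$ and $h=-\varphi$, where $\varphi(x)=\sqrt{1+x^2}$. Then $V(0,y)=-\varphi(|y|+1)$. The function $\varphi$ is convex and 1-Lipschitz, and $\varphi(1)-\varphi(0)>0.4$. So for $\tau\in[0,1]$, any trajectory starting at time $0$ has loss at least
$$\varphi(1)-\varphi(1-\tau+|x(\tau)|)\ge0.4\tau-|x(\tau)|.$$
By the intermediate value theorem, there is $y_\tau\in[-1,1]$ whose trajectory with zero offset vanishes at time $\tau$. Comparing with that trajectory by Gronwall's inequality, we obtain
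$$R(0,y;u,\xi)\ge0.4\tau-\big(|y-y_\tau|+\max|\xi|\big)e^{K\tau}. \tag{4.4}$$

This has three consequences. First, without an offset every Lipschitz feedback loses at least $0.4$ from $y_1$. Second, without an offset the loss is at least $0.4\tau-1/K$ on a fraction $e^{-K\tau}$ of the ball $|y-y_\tau|\le1/K$. So the tail in Remark 3.1 cannot be better than exponential.

Third, Doob's inequality gives $E\max|\xi^\sigma|\le3\sigma$. Therefore
$$E\,R(0,y_\tau;u,\xi^\sigma)\ge0.4\tau-\frac3K\qquad\text{for }\tau=\min\Big\{1,\frac1K\log^+\frac1{K\sigma}\Big\}. \tag{4.5}$$
This follows from (4.4) if $K\sigma\le1$, and from $R\ge0$ otherwise.

**Example 4.2.** Let $f=0$, $h=0$ and $L=u\sin x$. Suppose $K\ge1$ and $0<\sigma\le1$. For $0<a\le1$,
$$R(0,a;u,\xi)+R(0,-a;u,\xi)=\sin a\int_0^1\big[2+u(t,a+\xi(t))-u(t,-a+\xi(t))\big]\,dt.$$
If $a=1/(2K)$, the bracket is at least $1$. If $a=\sigma$ and $\xi=\xi^\sigma$, its expectation is at least $0.6$. Indeed, the Gaussian densities of $\pm\sigma+\xi^\sigma(t)$ are at $L^1$-distance at most $2P\{|B(1)|\le1\}<1.4$. Since $\sin a\ge a/2$,
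$$\sup_yE\,R(0,y;u,\xi^\sigma)\ge\tfrac18\max\{1/K,\sigma\}. \tag{4.6}$$

**Theorem 4.4.** *Let $K\ge1$ and $0<\sigma\le1$. In at least one of Examples 4.1 and 4.2, every $K$-Lipschitz feedback $\mu$, ordinary or relaxed, satisfies*
$$\sup_yE\,R(0,y;\mu,\xi^\sigma)\ge\tfrac1{80}\min\{1,r(K,\sigma)\}.$$

*Proof.* For each example take the infimum of the left side over $\mu$, and let $\Theta$ be the larger of the two numbers. By (4.6), both $\sigma$ and $1/K$ are at most $8\Theta$. By (4.5), $0.4\tau\le\Theta+3/K\le25\Theta$. Hence $\min\{1,r(K,\sigma)\}\le\sigma+1/K+\tau\le80\Theta$. □

## 5. Nonconvex problems

Without (A2), an ordinary feedback must imitate a relaxed one by chattering in time. To remain continuous in the state, it must also pass through control values that may be expensive. We need the following assumption.

**(A3)** There is $u_0\in\Gamma$ such that every point of $\Gamma$ is the endpoint $\gamma(1)$ of a $C$-Lipschitz path $\gamma:[0,1]\to\Gamma$ with $\gamma(0)=u_0$.

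Every convex $\Gamma$ satisfies (A3). Some connectedness is necessary. If $\Gamma=\{-1,1\}$ in Example 4.2, a continuous feedback ignores the state, and its losses at $y=\pm1$ add up to $2\sin1$.

**Theorem 5.1.** *Assume (A1) and (A3). Let $0<\sigma\le\varepsilon\le1$, and let $Q\subset[0,T]\times\mathbb R^d$ be compact. There is a $(C_9/\varepsilon^2)$-Lipschitz ordinary feedback $u$ such that, for every $(s,y)\in Q$,*
$$E\exp\Big\{c\Big(\frac{R(s,y;u,\xi^\sigma)}\varepsilon-2d\log\frac\varepsilon\sigma\Big)\Big\}\le C_{10}.$$
*The constants do not depend on $Q$.*

*Proof.* We first build the passage through $u_0$ into the data. Let $\tilde\Gamma$ be the set of $C$-Lipschitz paths $[0,1]\to\Gamma$ starting at $u_0$. It is compact in the maximum norm. Put $\chi(v)=\min\{1,(1-v)/\varepsilon\}$ and
$$(\tilde f,\tilde L)(t,x,\gamma)=\int_0^1(f,L)\big(t,x,\gamma(\chi(v))\big)\,dv.$$
The problem with data $(\tilde f,\tilde L,h,\tilde\Gamma)$ satisfies (A1) with the same $C$. We mark its objects with a tilde. Since $\chi=1$ on $[0,1-\varepsilon]$, the functions $\tilde f$ and $\tilde L$ at $\gamma$ differ by at most $C^2\varepsilon$ from $f$ and $L$ at $\gamma(1)$. Applying (A3) and Gronwall's inequality to piecewise constant controls gives
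$$\tilde V\le V+C_{11}\varepsilon. \tag{5.1}$$

Next, let $\mu_p=\sum_iw_i\delta_{\gamma_i(t)}$ be a feedback of the form (3.4) for the new problem. For each $i$, take an independent unit-rate Poisson process with points $\tau_{i1}<\tau_{i2}<\cdots$. At $(t,z)$, consider the numbers $\tau_{ik}/w_i(t,z)$ with $s_i\le t$. Let $e_1\le e_2$ be the two smallest, and let $j$ be the least index $i$ at which $e_1$ occurs. Define the random ordinary feedback
$$U(t,z)=\gamma_j(t)\big(\chi(e_1/e_2)\big).$$

For fixed $(t,z)$, these numbers form a unit-rate Poisson process with independent marks $i$ of law $(w_i)$. Hence $e_1/e_2$ is uniform on $[0,1]$ and independent of $j$. Thus
$$E\,F^U(t,x,z)=\tilde F^{\mu_p}(t,x,z). \tag{5.2}$$

By (3.5), $\log e_1$ and $\log e_2$ are $(2C_1/\varepsilon)$-Lipschitz in $z$. Since $e_1/e_2\le1$, the function $\chi(e_1/e_2)$ is $(4C_1/\varepsilon^2)$-Lipschitz. If $j$ is the same at $z$ and $z'$, it follows that
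$$|U(t,z)-U(t,z')|\le4CC_1\varepsilon^{-2}|z-z'|. \tag{5.3}$$
Otherwise the segment from $z$ to $z'$ contains a point $z''$ where $e_1=e_2$, so that $\chi(e_1/e_2)=0$ there. Then $|U(t,z)-u_0|\le4CC_1\varepsilon^{-2}|z-z''|$, and likewise for $z'$. So (5.3) holds in both cases. Put $C_9=4CC_1$.

Divide $[0,T]$ into $n$ equal intervals, and let $U_n$ use an independent copy of $U$ on each. By (5.2), the integral $\int_0^t(F^{U_n}-\tilde F^{\mu_p})(r,x,z)\,dr$ is a sum of at most $n$ independent centered terms of size $O(1/n)$. Its fourth moment is $O(n^{-2})$. Almost surely it therefore tends to zero at all rational $(t,x,z)$, and then everywhere by equicontinuity. Fixing one such outcome, we obtain deterministic $(C_9/\varepsilon^2)$-Lipschitz ordinary feedbacks with $F^{U_n}\rightharpoonup\tilde F^{\mu_p}$.

Finally, let $\mu$ be the feedback of Theorem 3.1 for the new problem. The last assertion of that theorem and a diagonal argument give $(C_9/\varepsilon^2)$-Lipschitz ordinary feedbacks $u_n$ with $F^{u_n}\rightharpoonup\tilde F^\mu$. By Lemma 2.1, for each offset their costs converge uniformly on $Q$ to the cost of $\mu$ in the new problem. These costs are bounded on $Q$, uniformly in $n$ and in the offset. Bounded convergence, Theorem 4.1 and (5.1) now give the assertion for $u=u_n$ with $n$ large and $C_{10}=C_5e^{cC_{11}}+1$. □

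With $\sigma=\varepsilon$ and $K=C_9/\varepsilon^2$, Theorem 5.1 gives an expected loss $O(K^{-1/2})$. The next example shows that no randomization of ordinary $K$-Lipschitz feedbacks does better in general.

**Example 5.1.** Let $d=T=1$, $\Gamma=[-1,1]$, $f=0$, $h=0$ and $L=1-u^2+u\sin x$. For an ordinary feedback $u$,
$$R(0,y;u,0)=\int_0^1\big[1-u(t,y)^2+u(t,y)\sin y+|\sin y|\big]\,dt,$$
and the bracket is nonnegative. Suppose that $u$ is $K$-Lipschitz with $K\ge1$. Put $a=K^{-1/2}$ and fix $t$.

If $u(t,\cdot)$ has no zero in $[-a,a]$, then $u\sin y\ge0$ on one half of that interval. The bracket is at least $|y|/2$ there. If $u(t,\cdot)$ has a zero in $[-a,a]$, then $|u|\le1/2$ on a subinterval of length $1/(2K)$. The bracket is at least $3/4$ there. In both cases its integral over $[-a,a]$ is at least $1/(4K)$. Hence
$$\frac1{2a}\int_{-a}^aR(0,y;u,0)\,dy\ge\frac1{8\sqrt K}.$$
Taking expectations, we see that every random $K$-Lipschitz ordinary feedback has expected loss at least $1/(8\sqrt K)$ from some $y\in[-1,1]$. This includes feedbacks read with any random offset.

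## 6. Concluding remarks

The Lipschitz modification in Zhou's production model has a counterpart in every problem satisfying (A1) and (A2), once the feedback is read at a random nearby point. The offset can be very small. If $\sigma\to0$, $K\to\infty$ and $\log(1/\sigma)=o(K)$, the worst expected loss in Theorem 4.2 tends to zero. Example 4.1 shows that the last condition is also necessary in general.

The results are existence statements. The feedback depends on $\sigma$ and is only measurable in time, and its construction uses a fixed point and a compactness argument. We have not estimated the work needed to compute it.

Two questions remain. The first is whether a random offset that is constant in time suffices for general dynamics; our proof uses the Brownian part to absorb the dependence of $f$ on $x$. The second is the best joint dependence on $K$ and $\sigma$ for nonconvex problems, where we have shown sharpness only for the exponent of $K$.

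## References

Ambrosio, L., G. Crippa (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh Sect. A* **144** 1191–1244.

Ambrosio, L., N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel.

Ancona, F., A. Bressan (2007). Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **24** 279–310.

Bressan, A., F. S. Priuli (2008). Nearly optimal patchy feedbacks. *Discrete Contin. Dyn. Syst.* **21** 687–701.

Dontchev, A. L., M. I. Krastanov, V. M. Veliov (2019). On the existence of Lipschitz continuous optimal feedback control. *Vietnam J. Math.* **47** 579–597.

Elamvazhuthi, K. (2025). Flow matching for measure transport and feedback stabilization of control-affine systems. arXiv:2510.02706.

Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* **71** 501–516.

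Kappen, H. J. (2005). Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.* **95** 200201.

Karatzas, I., S. E. Shreve (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer-Verlag, New York.

Krasovskii, N. N., A. I. Subbotin (1988). *Game-Theoretical Control Problems*, Springer-Verlag, New York.

Kunisch, K., D. Vásquez-Varas (2024). Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. *J. Differential Equations* **411** 438–477.

Ledyaev, Yu. S., E. D. Sontag (1999). A Lyapunov characterization of robust stabilization. *Nonlinear Anal.* **37** 813–840.

Li, C. T., A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* **64** 6967–6978.

Nash, J. (1951). Non-cooperative games. *Ann. of Math.* **54** 286–295.

Pradhan, S., S. Yüksel (2024). Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223.

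Sontag, E. D. (1999). Stability and stabilization: Discontinuities and the effect of disturbances. arXiv:math/9902026.

Warga, J. (1972). *Optimal Control of Differential and Functional Equations*, Academic Press, New York.

Zhou, X. Y. (1996). Deterministic near-optimal controls. Part II: Dynamic programming and viscosity solution approach. *Math. Oper. Res.* **21** 655–674.
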